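# Dimensionality Reduction and Cross Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study kernel principal component regression (KPCR) when the number of components $\hat m$ is selected by $V$-fold cross validation and the estimator is then refitted on all $n$ examples. We assume a bounded kernel, bounded outputs and a regression function of bounded norm in the hypotheses space, and we discard eigenvalues below $n^{-1/2}$. An a priori parameter choice then has error $O(n^{-1/2})$. We show that cross validation does not inherit this guarantee. For every fixed $V$ it can be inconsistent, and we find the exact correction: refitting with $F(\hat m)$ components is consistent for every such problem if and only if $F(m)\ge V(m-1)+1$ for all $m$. The uncorrected procedure is uniformly consistent if and only if $V\to\infty$. Yet, if ties go to the smallest model, its worst case error over kernels and distributions is of larger order than $n^{-1/2}$ whenever $V=o(n^{3/4}/\log n)$.

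## 1. Introduction

Kernel principal component regression projects the data on the leading eigenvectors of the empirical covariance operator and runs least squares on the projections. Mosci et al. (2007), building on Bauer et al. (2007), proved that the projection alone regularizes the problem: when the regression function is in the hypotheses space, an eigenvalue threshold of order $n^{-1/2}$ gives an error of order $n^{-1/2}$. In their experiments the parameter is instead selected by 5-fold cross validation, and the algorithm is then rerun on the whole training set. It is natural to ask whether the theorem extends to parameter choices of this kind.

Later work on KPCR leaves the question open. Dicker et al. (2017) obtain minimax rates under finer assumptions. Kim et al. (2026) show that, for Gaussian inputs, principal component regression is within a constant factor of every monotone spectral filter. In both cases the parameter is tuned with knowledge of the problem. Caponnetto and Yao (2010) prove that a hold-out choice adapts to the unknown regularity, but their estimator is not refitted.

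The general theory of cross validation has a similar gap. The oracle inequalities of van der Vaart et al. (2006) concern the estimators trained on part of the data. Lecué and Mitchell (2012), whose work is the closest to ours in spirit, analyze modified procedures and point out that the refitted one requires some regularity of the algorithm across sample sizes. For specific algorithms the known losses are mild: a constant factor for regressograms with bounded $V$ (Arlot, 2008) and logarithmic factors for the Lasso (Chetverikov et al., 2021). Ram et al. (2023) observe empirically that refitting sometimes hurts. We are not aware of an earlier proof that the refitted KPCR estimator is consistent, or that it is not.

Our starting point is that the position of an eigenvector in the spectrum behaves badly under averaging. The full covariance is the mean of the $V$ training covariances. Still, a direction can be among the first $m$ for each of them and come in position $V(m-1)+1$ for their mean. Cross validation then certifies a number of components with which the refitted estimator misses the signal entirely. We prove that this happens with probability bounded away from zero, and that asymptotically nothing worse happens for any fixed distribution satisfying our assumptions. We then let $V$ grow. Consistency returns as soon as $V\to\infty$. The rate $n^{-1/2}$, for the rule that picks the smallest minimizer, requires nearly $n^{3/4}$ folds at least.

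The paper is organized as follows. Section 2 fixes the assumptions and Section 3 describes the algorithm. Section 4 states and proves the main results. Section 5 treats cross validation of the eigenvalue threshold, and Section 6 discusses what remains open.

## 2. Setting

A training set $\mathbf z=(\mathbf x,\mathbf y)$ consists of $n$ independent examples $(x_i,y_i)$ with distribution $\rho$. The expected error is $\mathcal E(f)=\mathbf E(y-f(x))^2$ and its minimizer is the regression function $f_\rho$. An estimator $f_{\mathbf z}$ is *consistent* for $\rho$ if $\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)\to0$ in probability. It is *uniformly consistent* on a class of distributions if this convergence is uniform over the class. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1. Learning in the Feature Space

We identify each input with its image under the feature map, a vector in a separable Hilbert space $\mathcal H$, which we may take to be infinite dimensional. Let $\mathcal P$ be the class of distributions such that
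$$\|x\|\le1,\qquad |y|\le1,\qquad f_\rho(x)=\langle w,x\rangle\quad\text{with }\|w\|\le1 .$$
These are the boundedness and regularity assumptions of Mosci et al. (2007), with all constants equal to one. A worst case over $\mathcal P$ ranges over kernels as well as distributions. Our counterexamples all use the linear kernel and finitely supported inputs of mean zero.

Let $T=\mathbf E[x\otimes x]$ and $\|f\|_\rho^2=\langle f,Tf\rangle$, so that $\mathcal E(f)-\mathcal E(f_\rho)=\|f-w\|_\rho^2$. We take $w$ orthogonal to $\ker T$. With $\epsilon_i=y_i-\langle w,x_i\rangle$, we put
$$T_{\mathbf x}=\frac1n\sum_i x_i\otimes x_i,\qquad \zeta=\frac1n\sum_i\epsilon_ix_i,\qquad h_{\mathbf z}=\frac1n\sum_iy_ix_i=T_{\mathbf x}w+\zeta .$$
Let $\Delta=\|T_{\mathbf x}-T\|_{HS}$. By independence,
$$\mathbf E\Delta^2\le 1/n,\qquad \mathbf E\big[\|\zeta\|^2\mid\mathbf x\big]\le 1/n. \tag{1}$$

We write $(\sigma_j(A),v_j(A))$ for the eigensystem of $A$, in decreasing order, with ties resolved by any fixed measurable rule. The projection on the first $m$ eigenvectors is $P_m(A)$. For a covariance $A$ of trace at most one, the *approximation error*
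$$\beta(A,m)=\sum_{j>m}\sigma_j(A)\langle w,v_j(A)\rangle^2\ \le\ \sigma_{m+1}(A)\ \le\ \frac1{m+1} \tag{2}$$
is nonincreasing in $m$.

## 3. Principal Component Regression and Cross Validation

Let $(\sigma_j,v_j)$ be the eigensystem of $T_{\mathbf x}$ and let $\lambda_n=n^{-1/2}$. The KPCR solution with $m$ components is
$$f_{\mathbf z}^m=\sum_{j\le m,\ \sigma_j\ge\lambda_n}\frac{\langle h_{\mathbf z},v_j\rangle}{\sigma_j}\,v_j .$$
Throughout, $V\ge2$ divides $n$ and the indices are split into fixed folds $I_1,\dots,I_V$ of equal size. The case $V=n$ is leave-one-out. The procedure has three steps:

1. for each $k$, compute the covariance $T_k$ and the solutions $f_k^m$ from the examples outside $I_k$, which we call training set $k$;
2. choose a minimizer $\hat m\in\{1,\dots,n\}$ of
$$CV(m)=\frac1n\sum_{k=1}^V\sum_{i\in I_k}\big(y_i-\langle f_k^m,x_i\rangle\big)^2;$$
3. return the refitted solution $f_{\mathbf z}^{\hat m}$.

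Note that $T_{\mathbf x}=\frac1V\sum_kT_k$.

**Remark 1.** *The floor $\lambda_n$, which is also used for $f_k^m$, has the order of the a priori threshold of Mosci et al. (2007). It prevents the inversion of very small eigenvalues, so none of the failures below is due to overfitting. It is needed only for our positive results. The counterexamples hold with or without it.*

## 4. Cross Validation and Generalization

Our first result determines exactly how the selected number of components must be corrected before refitting.

**Theorem 1.** *Fix $V\ge2$ and a map $F$ from the positive integers to themselves. The estimator $f_{\mathbf z}^{F(\hat m)}$ is consistent for every $\rho\in\mathcal P$ if and only if*
$$F(m)\ge V(m-1)+1\qquad\text{for all }m\ge1. \tag{3}$$
*For the usual choice $F(m)=m$, there is a distribution in $\mathcal P$, with inputs on six points of $\mathbb R^3$, such that*
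$$\liminf_{n\to\infty}\ \Pr\Big(\mathcal E(f_{\mathbf z}^{\hat m})-\mathcal E(f_\rho)\ge\tfrac13\Big)>0 .$$
*Both statements hold for any choice among the minimizers of $CV$.*

With five folds, for instance, a selected value of 3 must become 11. Rescaling by the ratio $V/(V-1)$ of the sample sizes is not enough when $V\geq3$.

The failure probability in Theorem 1 may be small. The next result gives a large failure probability and allows $V$ to grow, at the price of a distribution that depends on $n$ and $V$.

**Theorem 2.** *Let $\hat m$ be the smallest minimizer of $CV$. There are absolute constants $c,n_0$ such that, for $n\ge n_0$ and $2\le V\le n^{3/4}$, some noiseless $\rho\in\mathcal P$ has the following property. With probability at least $1/3$ we have $f_{\mathbf z}^{\hat m}=0$ and*
$$\mathcal E(f_{\mathbf z}^{\hat m})-\mathcal E(f_\rho)\ \ge\ c\,\psi(n,V),$$
*where*
$$\psi(n,V)=\frac1{V^{3/2}\log V}+\min\Big\{\frac{V^{1/4}}{\sqrt{n\log V}},\ \frac n{V^2\log^2V}\Big\}.$$
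*If $V\le n^{1/4}$ the probability is at least $0.9$.*

We have $\sqrt n\,\psi(n,V)\to\infty$ whenever $V=o(n^{3/4}/\log n)$, so the rate of Mosci et al. (2007) is lost in this whole range. The bound is not monotone in $V$. Up to logarithms it is $n^{-3/7}$ at $V=n^{2/7}$ and rises to $n^{-1/3}$ at $V=n^{2/3}$.

In the opposite direction we have a distribution independent estimate.

**Theorem 3.** *For every $0<\eta<1$ there is $C_\eta$ such that, for all $\rho\in\mathcal P$, all $2\le V\le n$ and any minimizer $\hat m$, with probability at least $1-\eta$,*
$$\mathcal E(f_{\mathbf z}^{\hat m})-\mathcal E(f_\rho)\le C_\eta V^{-1/9}.$$

A sequence $V_n$ that does not diverge has a constant subsequence. Theorems 1 and 3 therefore show that *$f_{\mathbf z}^{\hat m}$ is uniformly consistent on $\mathcal P$ if and only if $V_n\to\infty$*.

### 4.1. Proof of the Exact Correction

We first check that the floor controls the sample error for all $m$ at once.

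**Lemma 1.** *We have $\mathbf E\sup_m\|f_{\mathbf z}^m-P_m(T_{\mathbf x})w\|_\rho^2\le C/\sqrt n$ and $\mathbf E\sup_m\|f_{\mathbf z}^m\|^2\le C$. The same bounds hold for $f_k^m$ and $T_k$. Moreover there is $S_n\ge0$ with $\mathbf ES_n\le C/\sqrt n$ such that*
$$\mathcal E(f_{\mathbf z}^m)-\mathcal E(f_\rho)\le2\beta(T_{\mathbf x},m)+S_n\qquad\text{for all }m. \tag{4}$$

*Proof.* Let $u=f_{\mathbf z}^m-P_m(T_{\mathbf x})w$. For $j\le m$ its coefficient on $v_j$ is $\langle\zeta,v_j\rangle/\sigma_j$ if $\sigma_j\ge\lambda_n$, and $-\langle w,v_j\rangle$ otherwise. Hence
$$\|u\|^2\le1+\|\zeta\|^2/\lambda_n^2,\qquad\langle u,T_{\mathbf x}u\rangle\le\lambda_n+\|\zeta\|^2/\lambda_n .$$
Since $\|u\|_\rho^2\le\langle u,T_{\mathbf x}u\rangle+\Delta\|u\|^2$, both bounds follow from (1). The argument also applies to each training set, which has at least $n/2$ examples. Finally, (4) follows from $\|w-P_m(T_{\mathbf x})w\|_\rho^2\le\beta(T_{\mathbf x},m)+\Delta$. □

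The next lemma is the source of the bound (3). It uses the fact that fluctuations of a covariance lie in a space spanned by rank one operators.

Let a set $U$ span a Euclidean space $\mathcal H_0$ of dimension $d$. Let $\mathcal L=\operatorname{span}\{u\otimes u:u\in U\}$ and fix $0\ne w_0\in\mathcal H_0$. We call $A\in\mathcal L$ *generic* if its spectrum is simple and the space $W_A=\operatorname{span}\{A^iw_0:i\ge0\}$ has the largest dimension attained on $\mathcal L$. For such $A$, let $j(A)$ be the largest $j$ with $\langle w_0,v_j(A)\rangle\ne0$.

**Lemma 2.** *The non-generic operators form the zero set of a nonzero polynomial on $\mathcal L$. If $A_1,\dots,A_V$ and their mean $\bar A$ are generic, then*
$$j(\bar A)-1\le\sum_{k=1}^V\big(j(A_k)-1\big).$$

*Proof.* Choose a basis $u_1,\dots,u_d$ in $U$. By the min-max principle, for $0<\theta<1$ the $j$-th eigenvalue of $\sum_i\theta^iu_i\otimes u_i$ lies between two fixed positive multiples of $\theta^j$. The spectrum is thus simple for small $\theta$, and the discriminant does not vanish identically on $\mathcal L$. Let $q$ be the largest dimension of $W_A$. The required polynomial is the discriminant times the Gram determinant of $w_0,\dots,A^{q-1}w_0$.

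Fix a generic $A$ and put $W=W_A$. This is the span of the eigenvectors of $A$ that are not orthogonal to $w_0$. We claim that every $u\in U$ lies in $W$ or in $W^\perp$.

Suppose instead that $u$ has nonzero coefficients on some $v_j(A)\in W$ and some $v_l(A)\in W^\perp$. For small $\theta\ne0$ the operator $A+\theta u\otimes u$ has simple spectrum, and the $q$ eigenvectors that were not orthogonal to $w_0$ remain so. Its $l$-th eigenvalue is
$$s=\sigma_l(A)+\theta\langle u,v_l(A)\rangle^2+O(\theta^2).$$
This is not an eigenvalue of $A$, so the corresponding eigenvector is proportional to $(s-A)^{-1}u$. The rational function $s\mapsto\langle w_0,(s-A)^{-1}u\rangle$ has a pole at $\sigma_j(A)$, hence only finitely many zeros. For small $\theta\neq0$ we therefore have $q+1$ eigenvectors not orthogonal to $w_0$. This contradicts the maximality of $q$ and proves the claim.

It follows that $W$ is invariant under all of $\mathcal L$. Since $w_0\in W$, we get $W_B=W$ for every generic $B$. The eigenvalue of $B$ with index $j(B)$ is then
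$$\sigma_W(B)=\min\{\langle v,Bv\rangle:\ v\in W,\ \|v\|=1\},$$
and $j(B)-1$ is the number of positive eigenvalues of $B-\sigma_W(B)I$. The function $\sigma_W$ is concave, so
$$\bar A-\sigma_W(\bar A)I\ \preceq\ \frac1V\sum_k\big(A_k-\sigma_W(A_k)I\big).$$
The number of positive eigenvalues is monotone and subadditive, which concludes the proof. □

*Proof of Thm. 1, sufficiency.* Fix $\rho\in\mathcal P$ and assume (3). Apply (1) to fold $k$. Uniformly in $f$, the mean squared error of $f$ on this fold equals the fold average of $\epsilon_i^2$ plus $\|f-w\|_\rho^2+O_P(n^{-1/2})(1+\|f\|^2)$. Lemma 1 then gives, uniformly in $m$,
$$CV(m)=\frac1n\sum_i\epsilon_i^2+\frac1V\sum_k\beta(T_k,m)+o_P(1).$$
Since $\beta(T_k,n)=0$, there is a sequence $\delta_n\to0$ such that $\max_k\beta(T_k,\hat m)\le\delta_n$ with probability tending to one. By (4) it suffices to show that
$$\max\big\{\beta(T_{\mathbf x},F(m)):\ m\le n,\ \max_k\beta(T_k,m)\le\delta_n\big\}\to0$$
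in probability.

This quantity is a function of $T_1,\dots,T_V$. By the central limit theorem for Hilbert-Schmidt operators and Skorokhod's representation, we may assume that $\sqrt n(T_k-T)\to E_k$ almost surely, where the $E_k$ are jointly Gaussian. We show that, almost surely, $\max_k\beta(T_k,m_n)\to0$ implies $\beta(T_{\mathbf x},F(m_n))\to0$ for every sequence $m_n$. If $m_n\to\infty$ this follows from (2). Passing to subsequences, we may thus suppose that $m_n=m$ is constant. We may also suppose that $w\ne0$.

The spectral projections associated with each positive eigenvalue of $T$ converge. Hence $w$ is orthogonal to every eigenspace of $T$ whose indices all exceed $m$. Let $\mathcal H_0$ be the last eigenspace on which $w$ has a nonzero projection $w_0$. Denote its eigenvalue by $\sigma>0$, its indices by $p+1,\dots,p+d$, and the projection on it by $\Pi$.

Let $U$ be the support of $\Pi x$. On $\mathcal H_0$ we have $\mathbf E[\Pi x\otimes\Pi x]=\sigma I$, so $U$ spans $\mathcal H_0$ and
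$$\mathcal L=\mathcal L_0+\mathbb RI,\qquad\mathcal L_0=\operatorname{span}\{u\otimes u-\sigma I:u\in U\}.$$
Each $G_k=\Pi E_k\Pi$ is a nondegenerate Gaussian element of $\mathcal L_0$. So is their mean $\bar G$, which is the limit of $\sqrt n\,\Pi(T_{\mathbf x}-T)\Pi$. Adding a multiple of $I$ does not affect genericity, so the polynomial of Lemma 2 is nonzero on $\mathcal L_0$. All these operators are therefore generic almost surely.

We now recall how eigenvectors behave at a multiple eigenvalue (Dauxois et al., 1982). Let $v=v_{p+j}(T_k)$ with $1\le j\le d$. Weyl's inequality gives $(T-\sigma)v=O(n^{-1/2})$, so $v-\Pi v\to0$. Projecting the eigenvalue equation gives
$$\Pi\sqrt n(T_k-T)v=\sqrt n\big(\sigma_{p+j}(T_k)-\sigma\big)\Pi v .$$
Every limit point of these $d$ vectors is thus an ordered eigenbasis of $G_k$. As the spectrum is simple, $v_{p+j}(T_k)\to v_j(G_k)$ up to sign. In the same way $v_{p+j}(T_{\mathbf x})\to v_j(\bar G)$.

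Consequently $\beta(T_k,m)\to0$ forces $m\ge p+j(G_k)$ for each $k$, while $\beta(T_{\mathbf x},p+j(\bar G))\to0$. By Lemma 2,
$$F(m)\ge V(m-1)+1\ge Vp+\sum_k\big(j(G_k)-1\big)+1\ge p+j(\bar G).$$
Hence $\beta(T_{\mathbf x},F(m))\to0$. □

*Proof of Thm. 1, necessity.* Suppose that $F(m)\le V(m-1)$ for some $m$, necessarily $m\ge2$. Put $d=\max\{F(m),m\}\le V(m-1)$. Partition $\{1,\dots,d\}$ into possibly empty sets $J_1,\dots,J_V$ with $|J_k|\le|J_1|=m-1$.

Let $x$ be uniform on $\{\pm e_0,\dots,\pm e_d\}$, where the $e_j$ are orthonormal. Let $y=\langle e_0,x\rangle$ if $x=\pm e_0$, and let $y$ be an independent uniform sign otherwise. Then $w=e_0$ and all covariances are diagonal. Let $N_{jk}$ count the inputs $\pm e_j$ in fold $k$, and put $Y_{jk}=\sum_{i\in I_k}y_i\langle e_j,x_i\rangle$.

The variables $(N_{jk}-N_{0k})/\sqrt n$ and $Y_{jk}/\sqrt n$, for $1\le j\le d$ and $k\le V$, have a nondegenerate joint Gaussian limit. Fix nonzero numbers $b_1,\dots,b_V$ with zero sum. With probability bounded away from zero, these variables lie in a small fixed neighborhood of the point
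$$\frac{N_{jk}-N_{0k}}{\sqrt n}=\begin{cases}3-2V,&j\in J_k,\\ 2,&j\notin J_k,\end{cases}\qquad\qquad\frac{Y_{jk}}{\sqrt n}=b_k .$$
We work on this event, where every $N_{jk}$ is of order $n$. We discard the event, of vanishing probability, that some $T_k$ has two equal positive eigenvalues.

For each $j$, the first values sum to $1$ over all folds. Without fold $k$ they sum to $2V-2$ if $j\in J_k$, and to $-1$ otherwise. So $e_0$ has position $d+1$ in the spectrum of $T_{\mathbf x}$. In that of $T_k$ it has position $|J_k|+1\le m$, with equality for $k=1$.

Including $e_0$ lowers the sum of squared errors on fold $k$ by $N_{0k}$. Including $e_j$, $j\ge1$, raises it by
$$N_{jk}\alpha^2-2\alpha Y_{jk},\qquad\alpha=\frac{\sum_{l\ne k}Y_{jl}}{\sum_{l\ne k}N_{jl}} .$$
This increment is $O(1)$, and it is positive because $\alpha$ and $Y_{jk}$ have opposite signs. Using fewer than $m$ components thus loses at least $N_{01}$ and gains $O(1)$. Using more adds only positive increments, and at least one of them since $m\le d$.

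For large $n$ the unique minimizer is therefore $\hat m=m$. As $F(m)\le d$, the refitted solution is orthogonal to $e_0$, and its excess error is at least $1/(d+1)$. When $F$ is the identity we can take $m=d=2$, which gives the last assertion. □

### 4.2. Proof of the Lower Bound

We shall place the relevant eigenvalue inside a large cluster of irrelevant ones, so that deleting any fold improves its position. Two effects contribute. A smaller sample spreads the cluster more widely. Moreover, the eigenvalues of the cluster lie on a lattice, and rounding can favor the same side in every fold. The next lemma quantifies both effects.

Let $\mu$ exceed a large absolute constant and put
$$t=\mu+5\sqrt\mu,\qquad\theta=1-1/V,\qquad\omega=\min\{\mu/V,\sqrt{\mu/V}\}.$$

**Lemma 3.** *There is an absolute constant $0<c_0\le1$ with the following property. Let $r,r'$ be integers with $|r-\mu|\le\sqrt\mu$, and let $\delta=r'-\theta r$. Suppose that either*

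*(i) $|\delta|\le c_0\gamma$, where $\gamma=\sqrt\mu/V$, or*

*(ii) $\gamma/2\le\delta\le2\gamma$, where $\gamma=\min\{1/2,\mu/V\}$.*

*Let $A,B$ be independent Poisson variables with means $\theta t$ and $t/V$. Then $\xi=\mathbf 1\{A+B\ge r\}-\mathbf 1\{A\ge r'\}$ satisfies*
$$\mathbf E\xi\ge c\gamma/\sqrt\mu,\qquad\mathbf E\xi^2\le C\omega/\sqrt\mu .$$

*Proof.* Let $\Gamma_\alpha$ be a Gamma variable with shape $\alpha$ and unit scale, and let $H(\alpha,v)=\Pr(\Gamma_\alpha\le v)$. A Poisson variable of mean $v$ is at least $r$ with probability $H(r,v)$. Hence
$$\mathbf E\xi=\big[H(r,t)-H(\theta r,\theta t)\big]+\big[H(\theta r,\theta t)-H(\theta r+\delta,\theta t)\big]. \tag{5}$$

Consider the first bracket. Put $\nu=t/r$ and $X=\Gamma_\alpha/\alpha$, with $r/2\le\alpha\le r$. The density of $X$ is proportional to $v^{-1}e^{-\alpha\varphi(v)}$, where $\varphi(v)=v-1-\log v$. The standard bound on the digamma function gives $\mathbf E\varphi(X)=\log\alpha-\mathbf E\log\Gamma_\alpha\le1/\alpha$. Since $\varphi$ increases on $[1,\infty)$,
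$$\frac d{d\alpha}H(\alpha,\alpha\nu)=\operatorname{Cov}\big(\mathbf 1\{X>\nu\},\varphi(X)\big)\ge\Pr(X>\nu)\Big(\varphi(\nu)-\frac1\alpha\Big).$$
We have $4\sqrt\mu\le t-r\le6\sqrt\mu$. For large $\mu$ this gives $\alpha\varphi(\nu)\ge2$ and, by the central limit theorem, $\Pr(X>\nu)\ge c$. Integrating over $[\theta r,r]$ shows that the first bracket is at least $c/V$.

For the second bracket we use the identity
$$H(\alpha,v)-H(\alpha+|\delta|,v)=\Pr\big(v-\Gamma'_{|\delta|}<\Gamma_\alpha\le v\big),$$
where $\Gamma'_{|\delta|}$ is an independent Gamma variable, $v=\theta t$ and $\alpha=\min\{\theta r,\theta r+\delta\}$. By Stirling's formula, the density of $\Gamma_\alpha$ is at most $C/\sqrt\mu$ everywhere and at least $c/\sqrt\mu$ on $[v-1,v]$.

In case (i) the second bracket has modulus at most $C|\delta|/\sqrt\mu\le Cc_0/V$, so the first one dominates if $c_0$ is small. In case (ii) we have $0<\delta\le1$, and the inequality $\min\{u,1\}\ge u-u^2/4$ yields $\mathbf E\min\{\Gamma'_\delta,1\}\ge\delta/2$. The second bracket is then at least $c\delta/\sqrt\mu$. In both cases (5) gives the bound on $\mathbf E\xi$.

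Given $B$, the variable $\xi$ is nonzero for at most $|B-(r-r')|$ values of $A$. Each value has probability at most $C/\sqrt\mu$. Since $r-r'=r/V-\delta$ and $\gamma\le\omega$,
$$\mathbf E|B-(r-r')|\le\mathbf E|B-t/V|+6\sqrt\mu/V+|\delta|\le C\omega .$$
This gives the bound on $\mathbf E\xi^2$. □

*Proof of Thm. 2.* Write $L=\log V$. We fix a small absolute constant $c_*$ and then take $n_0$ large. The parameter $\mu$ is chosen below and satisfies $1/c_*\le\mu\le c_*n$.

*The distribution.* Let $d=\lfloor n/(3t)\rfloor$ and $a=3(\mu+u)/n$, with $u\in[0,1]$. Using uniform signs, set
$$x=\begin{cases}\pm\sqrt a\,e_0&\text{with probability }1/3,\\ \pm e_j&\text{with probability }t/n,\quad j=1,\dots,d,\\ 0&\text{otherwise,}\end{cases}\qquad\quad y=\langle e_0,x\rangle .$$
The zero function has excess error $a/3\ge\mu/n$. We draw $u$ uniformly, so that $a$ is almost surely irrational. A probability bound that holds on average over $u$ also holds for some fixed $u$.

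Let $N_{jk}$ count the nonzero inputs of fold $k$ on axis $j$, and put $N_j=\sum_kN_{jk}$. These counts do not depend on $u$. Define
$$s=aN_0,\qquad r=\lceil s\rceil,\qquad r_k=\lceil s-aN_{0k}\rceil,\qquad\delta_k=r_k-\theta r .$$
By Hoeffding's inequality, the event
$$\Omega=\Big\{|N_0-n/3|\le3\sqrt n,\quad\max_k|N_{0k}-n/(3V)|\le3\sqrt{nL/V}\Big\}$$
has probability at least $0.999$. On $\Omega$ we have $|r-\mu|\le\sqrt\mu$ and
$$|aN_{0k}-\mu/V|\le\Theta,\qquad|s/V-\mu/V|\le\Theta,\qquad\text{where }\ \Theta=\frac1V+12\mu\sqrt{\frac L{nV}}. \tag{6}$$
The second inequality is the average of the first over $k$.

On $\Omega$ the eigenvalue of $e_0$ is simple in $T_{\mathbf x}$ and in each $T_k$, because $a$ is irrational. Its positions are
$$R=1+\#\{j\ge1:N_j\ge r\},\qquad R_k=1+\#\{j\ge1:N_j-N_{jk}\ge r_k\}.$$
All other eigenvectors receive coefficient zero. So $CV(m)$ is constant for $m\ge\max_kR_k$, and $\hat m\le\max_kR_k$. It follows that $f_{\mathbf z}^{\hat m}=0$ whenever $R>\max_kR_k$.

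*Comparing the positions.* Fix $k$ and $u$. The counts $(N_{jk},N_j-N_{jk})_{0\le j\le d}$ come from two independent multinomial samples, and omit a cell of probability $p\ge1/3$. For a sample of size $n'$, their density with respect to independent Poisson variables with the same means is at most
$$\frac{\max_i\Pr(\operatorname{Poisson}(pn')=i)}{\Pr(\operatorname{Poisson}(n')=n')}\le C.$$
In the Poisson model, conditionally on $N_0$ and $N_{0k}$, the difference $R-R_k$ is a sum of $d\ge cn/\mu$ independent copies of $\xi$, with $r'=r_k$. Since $\mathbf E\xi\le\mathbf E\xi^2$, Bernstein's inequality gives, for either case of Lemma 3,
$$\Pr\big(R\le R_k\text{ and }(r,r_k)\text{ satisfies that case}\big)\le Ce^{-cQ},\qquad Q=\frac{n\gamma^2}{\mu^{3/2}\omega}. \tag{7}$$
If $Q\ge L/\sqrt{c_*}$, these probabilities sum over $k$ to at most $0.01$.

It remains to choose $\mu$. Put
$$\mu_1=\frac n{V^{3/2}L},\qquad\mu_2=V^{1/4}\sqrt{\frac nL},\qquad\mu_3=\frac{n^2}{V^2L^2}.$$
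Then $n\psi=\mu_1+\min\{\mu_2,\mu_3\}$. Also $\mu_1\le\mu_3$ and $(\mu_1/\mu_2)^2=\mu_1/V^2$.

*Few folds: $\mu_1\ge V^2/c_*^2$.* This case includes all $V\le n^{1/4}$. Take $\mu=c_*\mu_1$, which is at least $cn\psi$, and $\gamma=\sqrt\mu/V$. Then $\gamma\ge1/\sqrt{c_*}$ and $\mu\sqrt{L/(nV)}\le\sqrt{c_*}\,\gamma$. By (6),
$$|\delta_k|\le1+2\Theta\le26\sqrt{c_*}\,\gamma,$$
so (i) holds on $\Omega$ for every $k$. Moreover $Q=n/(\mu V^{3/2})=L/c_*$. By (7), the refitted solution vanishes with probability at least $0.98$.

*Many folds: $\mu_1<V^2/c_*^2$.* Here $V\to\infty$ as $n\to\infty$, and $\mu_1\le\mu_2/c_*$. Let $\mu_*=c_*\min\{\mu_2,\mu_3\}$. If $\mu_*\le V/2$, take $\mu=\mu_*$. Otherwise take the largest $\mu\le\mu_*$ for which $\mu/V-1/2$ is an integer. In both cases $\mu\ge\mu_*/3\ge cn\psi$. Since $V\le n^{3/4}$, we also have $\mu\to\infty$ and $\mu/n\to0$. By construction
$$\mu/V=q+\gamma,\qquad\gamma=\min\{1/2,\mu/V\},$$
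for an integer $q\ge0$.

If $\gamma=\mu/V$, then
$$\Theta/\gamma=1/\mu+12\sqrt{VL/n},\qquad Q=n/(V\sqrt\mu)\ge L/\sqrt{c_*}.$$
If $\gamma=1/2$, then
$$\Theta\le1/V+12V^{-1/4},\qquad Q\ge n\sqrt V/(4\mu^2)\ge L/(4c_*^2).$$
In either case $Q\ge L/\sqrt{c_*}$ and, for large $n$, $\Theta\le\gamma/5$.

Suppose that $\Omega$ holds and that the fractional part of $s$ exceeds $0.6$. By (6) we have $q<aN_{0k}\le q+0.6$, so $r_k=r-q$ for all $k$ simultaneously. Thus
$$\delta_k=r/V-q\in[\gamma-\Theta,\ \gamma+2\Theta],$$
and (ii) holds. Given counts in $\Omega$, the variable $s$ is uniform on an interval of length $1+O(n^{-1/2})$. Its fractional part therefore exceeds $0.6$ with probability at least $0.39$. By (7), the refitted solution vanishes with probability at least $0.999\cdot0.39-0.01>1/3$. □

### 4.3. Proof of the Upper Bound

We use a stability argument in the spirit of Bousquet and Elisseeff (2002). It requires gaps between the leading empirical eigenvalues. Gap estimates are known for matrices built from independent entries (Christoffersen et al., 2025). The following crude one is enough here. We derive it from the $\sqrt{m/n}$ bound familiar from the study of the reconstruction error (Shawe-Taylor et al., 2005).

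**Lemma 4.** *If $\sigma=\sigma_m(T)>0$ and $1\le\ell\le n$ is an integer, then*
$$\Pr\Big(\sigma_m(T_{\mathbf x})-\sigma_{m+1}(T_{\mathbf x})\le\frac{c\sigma\sqrt\ell}n\Big)\le\frac C\sigma\sqrt{\frac{m\ell}n}.$$

*Proof.* Let $\phi(A)$ be the sum of the $m$ largest eigenvalues of $A$. It is the maximum of $\operatorname{tr}PA$ over orthogonal projections of rank $m$, so it is convex. Draw $\ell$ new inputs $x_i'$ and set
$$B=\sum_ix_i'\otimes x_i',\qquad P=P_m(T_{\mathbf x}),\qquad Z=\phi(nT_{\mathbf x}+B)-\operatorname{tr}P(nT_{\mathbf x}+B)\ge0 .$$
The covariance of $n+\ell$ points is the mean of the covariances of their subsets of size $n$. Hence $\mathbf E\phi(nT_{\mathbf x}+B)\le(n+\ell)\mathbf E\phi(T_{\mathbf x})$, and
$$\mathbf EZ\le\ell\,\mathbf E\operatorname{tr}P(T_{\mathbf x}-T)\le\ell\sqrt{m/n}. \tag{8}$$

Let $g=n(\sigma_m(T_{\mathbf x})-\sigma_{m+1}(T_{\mathbf x}))$. Define the complex numbers
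$$\chi_i=\big(\langle x_i',v_m\rangle+\sqrt{-1}\,\langle x_i',v_{m+1}\rangle\big)^2,\qquad\chi=\sum_i\chi_i .$$
In the projection $P$, replace $v_m$ by the unit vector of $\operatorname{span}\{v_m,v_{m+1}\}$ that maximizes the quadratic form of $B$. Diagonalizing this $2\times2$ block gives
$$Z\ge(|\chi|-\operatorname{Re}\chi)/2-g.$$
Write $\mathbf E'$ for expectation over the new inputs. We have $|\mathbf E'\chi_1|\le g/n+4\Delta$ and $\mathbf E'|\chi_1|\ge\sigma-2\Delta$. The Marcinkiewicz-Zygmund inequality gives $\mathbf E'|\chi-\mathbf E'\chi|\ge c\sqrt\ell\,\mathbf E'|\chi_1-\mathbf E'\chi_1|$. Therefore
$$\mathbf E'Z+C\ell\Delta\ge c\sigma\sqrt\ell-Cg .$$
The claim follows from Markov's inequality, (1) and (8). □

*Proof of Thm. 3.* For $n$ bounded in terms of $\eta$ the claim follows from (2) and (4), so we assume that $n$ is large. Put $\tau=V^{-1/9}\ge n^{-1/9}$. Let $M\le1/\tau$ be the number of eigenvalues of $T$ that are at least $\tau$. By (2),
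$$\beta(T_{\mathbf x},m)\le\tau+\Delta\qquad\text{for all }m\ge M. \tag{9}$$
In view of (4), it remains to handle the case $\hat m<M$.

Apply Lemma 4 for each $m\le M$, with $\ell=\lceil\alpha^2\tau^5n\rceil$ and $0<\alpha<1$. Outside an event of probability $C(\alpha+n^{-2/9})$, the first $M$ gaps of $T_{\mathbf x}$ are at least $g_0=c\alpha\tau^{7/2}/\sqrt n$. We choose $\alpha$ so that this probability is below $\eta/2$.

On the remaining event, $P=P_m(T_{\mathbf x})$ and $P'=P_m(T_k)$ satisfy, as in Vu and Lei (2013),
$$\frac{g_0}2\|P-P'\|_{HS}^2=g_0(m-\operatorname{tr}PP')\le\operatorname{tr}T_{\mathbf x}(P-P')\le\operatorname{tr}(T_{\mathbf x}-T_k)(P-P').$$
So $\|P-P'\|_{HS}\le2\|T_{\mathbf x}-T_k\|_{HS}/g_0$ for all $m\le M$. Moreover
$$\mathbf E\|T_{\mathbf x}-T_k\|_{HS}^2\le\frac2{nV}=\frac{2\tau^9}n.$$
Each fold is independent of its training set, so Lemma 1 also gives
$$\mathbf E\sum_{m\le M}\frac1n\sum_k\sum_{i\in I_k}\langle f_k^m-P_m(T_k)w,x_i\rangle^2\le\frac{CM}{\sqrt n}\le C\tau^2 .$$
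By Markov's inequality, with probability at least $1-\eta$ we have $\Delta+\|\zeta\|+S_n\le C_\eta\tau$ and
$$\max_{m\le M}\ \frac1n\sum_k\sum_{i\in I_k}\langle f_k^m-P_m(T_{\mathbf x})w,x_i\rangle^2\le C_\eta\tau^2 .$$

The residuals $y_i-\langle P_m(T_{\mathbf x})w,x_i\rangle$ are bounded by $2$. Their mean square is within $2\|\zeta\|$ of $\frac1n\sum_i\epsilon_i^2+\beta(T_{\mathbf x},m)$. The Cauchy-Schwarz inequality now yields, after enlarging $C_\eta$,
$$\max_{m\le M}\Big|CV(m)-\frac1n\sum_i\epsilon_i^2-\beta(T_{\mathbf x},m)\Big|\le C_\eta\tau .$$
If $\hat m<M$, the inequality $CV(\hat m)\le CV(M)$ gives $\beta(T_{\mathbf x},\hat m)\le\beta(T_{\mathbf x},M)+2C_\eta\tau$. We conclude by (9) and (4). □

## 5. Cross Validation of the Threshold

In the experiments of Mosci et al. (2007), the quantity carried over to the full sample is the eigenvalue threshold. We show that this variant can also fail. We keep the squared validation error, whereas their experiments count misclassifications. Here $f_{\mathbf z}^\lambda$ denotes the solution that keeps the components with eigenvalue at least $\lambda$.

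**Proposition 1.** *Fix $V\ge2$ and a finite grid $\Lambda\subset(0,\infty)$ containing a point $\lambda_0\le1/4$. Let $\hat\lambda$ be any minimizer of the cross validation error on $\Lambda$. There is $\rho\in\mathcal P$, with inputs in $\mathbb R^3$ and three distinct positive eigenvalues, for which $f_{\mathbf z}^{\hat\lambda}$ is not consistent.*

*Proof.* Choose $0<\delta<\lambda_0$ so that $[\lambda_0-\delta,\lambda_0+\delta]$ contains no other grid point. Let $(a_1,a_2,a_3)=(\lambda_0+\delta,\lambda_0,\lambda_0-\delta)$. For independent uniform signs $s_1,\dots,s_4$, set
$$x^{(j)}=\sqrt{a_j}\,s_j,\qquad y=x^{(2)}+s_4/2 .$$
Fix $b_1,\dots,b_V$ with zero sum and $|b_k|\ge2V$, and a large constant $D$.

Consider $\sqrt n$ times the fold averages of the six pairwise products of $x^{(1)},x^{(2)},x^{(3)},s_4$. They have a nondegenerate joint Gaussian limit. So the following holds for all $k$ with probability bounded away from zero: in fold $k$, the values for $x^{(1)}x^{(2)}$, $x^{(2)}x^{(3)}$ and $x^{(3)}s_4$ are within $0.1$ of $1$, $b_k$ and $Db_k$, and the other three are within $0.1$ of zero.

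Every empirical covariance $A$ has diagonal exactly $(a_1,a_2,a_3)$. On this event, second order perturbation gives
$$\sigma_2(A)=\lambda_0+(A_{23}^2-A_{12}^2)/\delta+O(n^{-3/2}).$$
Thus, for large $n$, we have $\sigma_2(T_{\mathbf x})<\lambda_0<\sigma_2(T_k)$ for every $k$. In each training set the threshold $\lambda_0$ keeps two components and smaller grid points keep three. Larger grid points keep none, and their validation error is higher by $\lambda_0+o(1)$.

Orient $v_3(T_k)$ so that it tends to $e_3$. Its fitted coefficient is
$$n^{-1/2}\Big(-\frac{Db_k}{2(V-1)a_3}+O(1)\Big).$$
On fold $k$, the average product of $\langle v_3(T_k),x\rangle$ and the residual of the two-component fit is $n^{-1/2}(Db_k/2+O(1))$. Both $O(1)$ terms are bounded independently of $D$ once $n$ is large in terms of $D$. For large $D$ the two quantities have opposite signs, so the third component strictly increases the error on every fold.

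Hence $\hat\lambda=\lambda_0$. The refitted solution keeps only the first component, and its excess error tends to $\lambda_0$. □

## 6. Conclusions

We have shown that the generalization guarantee of KPCR does not survive $V$-fold selection followed by refitting. The selection step itself works in our examples: in that of Theorem 1, all $V$ validated solutions have excess error $O(1/n)$ on the very event where the refitted one loses the signal. The damage is done when the same parameter is used to select a different subspace. For fixed $V$, the smallest correction that restores consistency on all of $\mathcal P$ is $m\mapsto V(m-1)+1$.

Increasing the number of folds also restores consistency. With the smallest minimizer, however, no choice $V=o(n^{3/4}/\log n)$ recovers the a priori rate. Our lower and upper bounds for growing $V$ do not match, and the proof of Theorem 2 uses the rule for ties. In particular, we leave open whether leave-one-out selection attains the rate $n^{-1/2}$ uniformly on $\mathcal P$.
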